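# On the Sample Complexity of Inferring the $\mathcal L_2$-gain of a Given System

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the worst case over all $L$-Lipschitz systems, bounding the $\mathcal L_2$-gain from input-output samples is known to take about as much data as approximating the system. We ask how much data each task takes for one given system $H$, when $L$ is still the only prior knowledge. For $n$-dimensional input sets and every Lipschitz $H$, we find the exact coefficient of $\varepsilon^{-n}$ in both sample complexities. Both coefficients come from the volume of the graph of $H$ in an indefinite metric, and algorithms that do not know $H$ come arbitrarily close to them. When this volume is positive, the two complexities are asymptotically equal only for the zero system. At a nondegenerate smooth peak, the gain costs the square root of the data needed for a model. For systems that happen to be linear and time-invariant, the volume reduces to the $\mathcal H_\infty$ entropy.

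## I. Introduction

An upper bound on the $\mathcal L_2$-gain of a plant suffices for a small-gain design. This has led to methods that bound the gain of a Lipschitz system directly from finitely many trajectories [2], [3]. Sharf [1] proved that such methods need, up to a constant factor, as many samples as approximating the system in the operator norm. A related result for noisy FIR systems appears in [4]. These are worst-case statements, and the lower bound of [1] is obtained by running the algorithm on the zero operator. It does not say what an experimenter pays when the plant is any other system.

Costs of individual instances have been studied for certified maximization of a scalar Lipschitz function $f$. They are governed by $\int(\max f-f+\varepsilon)^{-n}$. This was shown in one dimension in [5], and in all dimensions up to a logarithm in [6]. Zhao [7] recently removed the logarithm, leaving a factor exponential in the dimension when $n\ge2$. The lower bounds in [6], [7] need the true Lipschitz constant to be below the known one. For vector-valued outputs and one parameter, Baran and Demaine [8] find the farthest point of a Lipschitz curve within a logarithmic factor of the instance optimum. They use the fact that two samples confine the curve to an ellipse.

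In this paper, we ask for which systems the equivalence of [1] holds, and we answer by computing both sample complexities. The samples must cover the input set in the metric $L^2\,\mathrm{Id}-DH^*DH$, which measures the part of the Lipschitz bound that the system leaves unused. This gives exact leading constants in every dimension, with no smoothness assumption and no margin in $L$ (Theorem 4). When the gain is cheaper than $\varepsilon^{-n}$, we find its exact asymptotics for smooth systems with a flat peak, and its order for all systems with a margin.

Our formulas are a covering density times a volume, a pattern familiar from polytopal approximation of convex bodies [10]. A determinant also appears in [9], but there it comes from a stronger prior assumption.

*Notation.* $\mathcal L_2$ is the space of real square-integrable signals on a fixed interval, and $F\subset\mathcal L_2$ is a subspace of dimension $n$. In $F$, $B(u,r)$ is the closed ball, $\mathrm{vol}$ is Lebesgue measure, and $V_n=\mathrm{vol}\,B(0,1)$. The symbols $o$, $O$ and $\sim$ refer to $\varepsilon\to0$, with the system and all other parameters fixed.

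## II. Background and Problem Formulation

The input set $\mathcal U$ is the closure of a bounded connected Lipschitz domain in $F$, with $m=\min_{\mathcal U}\|u\|>0$. Examples are convex bodies avoiding $0$ and, for $n\ge2$, spherical shells. For such a set there is a constant $C$ such that, for $u\in\mathcal U$ and $r,t\in(0,1]$,
$$\mathrm{vol}(\mathcal U\cap B(u,r))\ge r^n/C,\qquad \mathrm{vol}\{v\in B(u,r):\mathrm{dist}(v,\partial\mathcal U)\le tr\}\le Ctr^n.\tag{1}$$
As in [1], a *system* is an $L$-Lipschitz map $H:\mathcal U\to\mathcal L_2$, and $\|H\|=\max_{\mathcal U}\|H(u)\|/\|u\|$. We write
$$\gamma=\|H\|,\qquad M=\{u\in\mathcal U:\|H(u)\|=\gamma\|u\|\}.$$

**Definition 1.** Let $S\subset\mathcal U$ be finite. A system $G$ is *consistent* if it agrees with $H$ on $S$.

- i) $S$ is a *gain certificate* if some number $\gamma_1$ satisfies $\|G\|\le\gamma_1\le\|G\|+\varepsilon$ for all consistent $G$. The least size of one is $\mathcal N_{\mathcal L_2}(H,\varepsilon)$.
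- ii) $S$ is an *approximation certificate* if some system $H_1$ satisfies $\|G-H_1\|\le\varepsilon$ for all consistent $G$. The least size of one is $\mathcal N_{\rm op}(H,\varepsilon)$.

**Remark 1.** Consider the algorithms of [1], and allow them to stop early. An algorithm that is correct for all systems can stop only on a certificate, since it acts identically on all consistent systems. Conversely, an algorithm may try a given certificate first, and continue with a fine cover if the outputs differ from those of $H$. Thus Definition 1 gives the fewest samples that any correct algorithm spends on $H$. As in [1], computation is not counted.

We use four known results.

**(F1)** (Kirszbraun; see [11].) An $L$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has an $L$-Lipschitz extension to the whole space. In particular, if $w\in\mathcal U$ and $\|y-H(v)\|\le L\|w-v\|$ for all $v\in S$, then some consistent $G$ has $G(w)=y$.

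**(F2)** (Rademacher; see [11].) Every system has a Fréchet derivative $DH(u):F\to\mathcal L_2$ at almost every $u$, and $\|DH(u)\|\le L$.

**(F3)** (Ciosmak [12].) Let $k\ge2$, and let $a:\mathbb R^n\to\mathbb R^k$ be affine and $L$-Lipschitz. An $L$-Lipschitz map on $X\subset\mathbb R^n$ that is uniformly within $t$ of $a$ has an $L$-Lipschitz extension to $\mathbb R^n$ that is uniformly within $t$ of $a$.

**(F4)** (See [13].) Let $c_n=\theta_n/V_n$, where $\theta_n$ is the least density of a covering of $\mathbb R^n$ by equal balls. For example, $c_1=1/2$ and $c_2=2/\sqrt{27}$. For positive definite $g$, put $\|x\|_g^2=\langle x,gx\rangle$. The least number of $g$-balls of radius $r$ covering a Euclidean ball or cube $D$ is asymptotic to
$$c_n\sqrt{\det g}\;\mathrm{vol}(D)\,r^{-n}\qquad\text{as } r/\mathrm{diam}\,D\to0.$$

The statement for general $g$ follows from the Euclidean one by a linear change of variables. It is uniform on compact sets of forms $g$, because nearby forms give nearly equal norms. The centers may be taken in $D$, by projecting them onto $D$ in the norm $\|\cdot\|_g$.

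## III. The Residual Metric

In [1], each sample controls a ball around its own input. Several samples together say more, because a system that changes quickly between them has little freedom left. We first quantify this for affine data. The computation treats a Lipschitz condition as a quadratic inequality on the graph, a viewpoint that goes back to Minty [14].

**Proposition 1.** Let $a:F\to\mathcal L_2$ be affine, with linear part $A$ satisfying $\|A\|<L$. Put
$$g=L^2\,\mathrm{Id}-A^*A,\qquad \rho(z)^2=\|z\|^2+\|g^{-1}A^*z\|_g^2 .$$

- i) If $y=a(w)+z$ and $x=w-g^{-1}A^*z$, then for all $v\in F$,
$$L^2\|v-w\|^2-\|y-a(v)\|^2=\|v-x\|_g^2-\rho(z)^2.\tag{2}$$
- ii) For every unit vector $e\in\mathcal L_2$,
$$\max_{\rho(z)=1}\langle e,z\rangle=\big(1-\|A^*e\|^2/L^2\big)^{1/2}.$$

*Proof.* The left side of (2) equals $\|v-w\|_g^2+2\langle A^*z,v-w\rangle-\|z\|^2$, and completing the square gives i). The operator $\Sigma=\mathrm{Id}-AA^*/L^2$ has inverse $\mathrm{Id}+Ag^{-1}A^*$, so $\rho(z)^2=\langle z,\Sigma^{-1}z\rangle$. By Cauchy–Schwarz, the maximum in ii) is $\langle e,\Sigma e\rangle^{1/2}$. ∎

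Thus a sample rules out the pair $(w,y)$ exactly when it falls in a certain open $g$-ball of radius $\rho(z)$. We call $g$ the *residual metric*.

**Definition 2.** For a system $H$ and a measurable set $X\subseteq\mathcal U$, let
$$J_H(u)=\det\big(L^2\,\mathrm{Id}-DH(u)^*DH(u)\big)^{1/2},\qquad \mathcal V_H(X)=\int_X\frac{J_H(u)}{\|u\|^n}\,du .$$

Here $J_H$ is the volume element of the graph of $H$ for the form $L^2\|du\|^2-\|dy\|^2$, and $\|u\|^{-n}$ is the volume element of the projective distance of [1]. The next definition lets us treat both problems together.

**Definition 3.** The *slack* $s$ and the factor $\kappa$ are
$$\begin{aligned}&\text{approximation:}&&s(u)=\varepsilon\|u\|,&&\kappa=1,\\&\text{gain:}&&s(u)=(\gamma+\varepsilon)\|u\|-\|H(u)\|,&&\kappa=(1-\gamma^2/L^2)_+^{1/2}.\end{aligned}$$
In each problem, let $d\mu=s^{-n}du$ on $\mathcal U$, and put
$$I_\varepsilon=\mu(\mathcal U),\qquad \Lambda_\varepsilon=c_n\kappa^n\int_{\mathcal U}J_H\,d\mu .$$

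Note that $\Lambda_\varepsilon\le c_nL^nI_\varepsilon$. The slack is Lipschitz uniformly in $\varepsilon\le1$, is at least $m\varepsilon$, and equals $\varepsilon\|u\|$ on $M$. Hence $I_\varepsilon\to\infty$, by (1).

**Definition 4.** $H$ has a *flat peak* if at least one of the following holds:

- a) $\mathrm{vol}(M)>0$;
- b) $H$ extends to a $C^1$ map near $\mathcal U$, and the gradient of $\|H(u)\|/\|u\|$ vanishes on $M$.

The *regular case* is the approximation problem for any $H$, or the gain problem for an $H$ with a flat peak.

Condition b) holds for all linear systems, and for all $C^1$ systems whose gain is attained only in the interior of $\mathcal U$. Put $\Delta(u)=\gamma\|u\|-\|H(u)\|$ and $e_u=H(u)/\|H(u)\|$. Wherever $H$ is differentiable and nonzero,
$$\nabla\Delta(u)=\gamma u/\|u\|-DH(u)^*e_u.\tag{3}$$
Since $\Delta\ge0$ vanishes on $M$, we have $\nabla\Delta=0$ almost everywhere on $M$ in case a), and everywhere on $M$ in case b). In particular, a flat peak implies $\gamma\le L$.

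We now show that, in the regular case, $H$ looks affine at the scale of the slack around most points.

**Proposition 2.** In the regular case there are sets $E_\varepsilon\subset\mathcal U$ and numbers $R_\varepsilon\to\infty$ with $\mu(\mathcal U\setminus E_\varepsilon)=o(I_\varepsilon)$, such that the following hold uniformly for $u\in E_\varepsilon$, with $\sigma=s(u)$.

- i) The ball $B_u=B(u,R_\varepsilon\sigma)$ lies in $\mathcal U$, and its radius is $o(1)$.
- ii) For $v\in B_u$, we have $H(v)=H(u)+DH(u)(v-u)+o(\sigma)$ and $s(v)=\sigma+o(\sigma)$.
- iii) In the gain problem with $H\ne0$, we have $\|DH(u)^*e_u\|=\gamma+o(1)$.

*Proof.* Fix $R,\tau>0$. Call $u$ acceptable if i)–iii) hold with $R$ in place of $R_\varepsilon$ and with each $o(1)$ bounded by $\tau$. By a diagonal argument, it suffices to show that the unacceptable points have measure $o(I_\varepsilon)$.

In the approximation problem, $\mu/I_\varepsilon$ does not depend on $\varepsilon$. By (F2), almost every point is acceptable for all small $\varepsilon$, so dominated convergence applies.

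In the gain problem,
$$\varepsilon^ns(u)^{-n}\downarrow \mathbf 1_M(u)\,\|u\|^{-n}\qquad\text{as }\varepsilon\downarrow0.\tag{4}$$
In case a), we may therefore ignore $\mathcal U\setminus M$. Almost every $u\in M$ is acceptable for all small $\varepsilon$, by (F2), (3) and $\nabla\Delta(u)=0$. We conclude as before.

In case b), fix $T>R$. The sets $\{s\le t\}\subseteq\{\Delta\le t\}$ lie in any given neighborhood of $M$ once $t$ is small. So, for some $t>0$ and all small $\varepsilon$, whenever $s(u)\le t$, both $\|\nabla s\|$ and the oscillation of $DH$ on $B(u,5Ts(u))$ are as small as we wish. In particular, we may assume that $s$ is within a factor $2$ of $s(u)$ on this ball, and that $u$ is acceptable unless it lies in
$$W=\{u\in\mathcal U:\ s(u)\le t,\ \mathrm{dist}(u,\partial\mathcal U)\le Rs(u)\}.$$
Also $\mu\{s>t\}=O(1)=o(I_\varepsilon)$.

By Vitali's lemma, there are disjoint balls $B(u_j,Ts(u_j))$, with $u_j\in W$, whose fivefold dilates cover $W$. By (1), each ball has $\mu$-measure at least $T^n/C$, while its dilate meets $W$ in $\mu$-measure at most $CRT^{n-1}$. Thus $\mu(W)\le C^2(R/T)I_\varepsilon$, where $C$ depends only on $\mathcal U$. As $T$ is arbitrary, the proof is complete. ∎

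In the setting of iii), $\|H(u)\|$ is bounded away from zero on $E_\varepsilon$. Hence
$$\|y\|=\langle e_u,y\rangle+o(\sigma)\qquad\text{whenever } y=H(u)+O(\sigma).\tag{5}$$

## IV. Sample Complexity Bounds

We first bound the size of every certificate from below, and then give a matching algorithm.

**Theorem 1.** In the regular case, every certificate has at least $\Lambda_\varepsilon-o(I_\varepsilon)$ points.

*Proof.* We may assume $\kappa>0$. Fix $\eta\in(0,1)$, let $S$ be a certificate, and put $E'=\{u\in E_\varepsilon:J_H(u)\ge\eta\}$. For $u\in E'$, let $\sigma=s(u)$, let $a$ be the tangent map of $H$ at $u$, and take $A,g,\rho$ from Proposition 1. These forms $g$ lie in a compact set of positive definite forms. So there is a constant $K_0$ such that a $g$-ball of radius
$$r=(1+2\eta)\sigma/\kappa$$
has Euclidean radius less than $K_0\sigma$.

Fix $K>K_0$ and put $D=B(u,K\sigma)$. We claim that, for small $\varepsilon$, every $x\in B(u,(K-K_0)\sigma)$ is within $g$-distance $r$ of $S\cap D$.

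Suppose some $x$ is not. Then $\|v-x\|_g>r$ for all $v\in(S\cap D)\cup\partial D$. Take any $z$ with $\rho(z)=(1+\eta)\sigma/\kappa$, and put
$$w=x+g^{-1}A^*z,\qquad y=a(w)+z.$$
Since $\|w-x\|_g\le\rho(z)<r$, we have $w\in D$. For the points $v$ above, (2) gives $L^2\|v-w\|^2-\|y-a(v)\|^2\ge\eta\sigma^2$. As $\|v-w\|\le2K\sigma$, it follows that
$$\|y-a(v)\|\le L\|v-w\|-\frac{\eta\sigma}{4LK}.$$
By Proposition 2, $\|y-H(v)\|\le L\|v-w\|$ for small $\varepsilon$. For a sample $v\notin D$, let $v'$ be the point where the segment from $w$ to $v$ leaves $D$. Then
$$\|y-H(v)\|\le L\|w-v'\|+L\|v'-v\|=L\|w-v\|.$$
By (F1), some consistent $G$ has $G(w)=y$. We now choose $z$.

In the approximation problem, take $z=\pm(1+\eta)\sigma f$, where $f$ is a unit vector orthogonal to the range of $A$. Then $w=x$. Two consistent systems differ at $x$ by $2(1+\eta)\sigma>2\varepsilon\|x\|$, which is impossible.

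In the gain problem, every consistent $G$ satisfies $\|G\|\le\gamma+\varepsilon$. If $H=0$, the same $z$ violates this. If $H\neq0$, choose $z$ to maximize $\langle e_u,z\rangle$. Propositions 1 and 2 give $\langle e_u,z\rangle=(1+\eta+o(1))\sigma$. By (5),
$$\|y\|=\|H(w)\|+(1+\eta+o(1))\sigma>\|H(w)\|+s(w)=(\gamma+\varepsilon)\|w\|.$$
This contradiction proves the claim.

For large $K$, the claim and (F4) give
$$\#\big(S\cap B(u,Ks(u))\big)\ge\frac{1-\eta}{(1+2\eta)^n}\,V_n(K-K_0)^n\,c_n\kappa^nJ_H(u).$$
Integrate over $E'$ with respect to $\mu$. For a fixed $v\in S$, the points $u\in E'$ with $\|u-v\|\le Ks(u)$ satisfy $s(u)=(1+o(1))s(v)$. They therefore have total measure at most $(1+o(1))V_nK^n$. Hence
$$(1+o(1))\,\#S\ge\frac{(1-\eta)(1-K_0/K)^n}{(1+2\eta)^n}\big(\Lambda_\varepsilon-c_n\eta I_\varepsilon-o(I_\varepsilon)\big).$$
Divide by $I_\varepsilon$, and let $\varepsilon\to0$, then $K\to\infty$, then $\eta\to0$. ∎

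Without a flat peak, a margin in the Lipschitz bound still gives the right order. The next theorem is a vector-valued counterpart of the lower bounds in [6], [7].

**Theorem 2.** Suppose $H$ is $L_0$-Lipschitz with $L_0<L$, and $\gamma<L$. Then $\mathcal N_{\mathcal L_2}(H,\varepsilon)\ge cI_\varepsilon$ for some $c>0$ and all small $\varepsilon$.

*Proof.* Let $S$ be a gain certificate, with $\varepsilon\le\min\{1,(L-\gamma)/2\}$. Constants below may depend on $H$.

First, every $u\in\mathcal U$ is within $s(u)/(L-L_0)$ of $S$. Otherwise, lengthening the vector $H(u)$ by slightly more than $s(u)$ gives an output that (F1) allows at $u$ and whose norm exceeds $(\gamma+\varepsilon)\|u\|$.

Second, put $T_1=4(L+1)/(L-\gamma)$ and $T=2LT_1/(L-L_0)$. We claim that if $v\in S$ and $s(v)\le r\le\mathrm{diam}(\mathcal U)/(2T_1)$, then some $v'\in S$ satisfies $r<\|v-v'\|\le Tr$. Suppose not. By connectedness, there is $x\in\mathcal U$ with $\|x-v\|=T_1r$. Let $y$ be $H(v)$ lengthened by $L(T_1-2)r$. For $v'\in S$,
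$$\|y-H(v')\|\le\begin{cases}L(T_1-1)r&\text{if }\|v-v'\|\le r,\\ LT_1r+L_0\|v-v'\|&\text{if }\|v-v'\|>Tr.\end{cases}$$
Both bounds are at most $L\|x-v'\|$, so (F1) allows $y$ at $x$. However,
$$\|y\|-(\gamma+\varepsilon)\|x\|\ge(L-\gamma-\varepsilon)T_1r-2Lr-s(v)>0,$$
which is a contradiction.

Now order $S$ so that each point is as far as possible from its predecessors. Let $b(p)$ be the distance from $p$ to its predecessors, with $b=\infty$ for the first point. The set $S_t=\{p:b(p)>t\}$ has pairwise distances greater than $t$, and every point of $S$ is within $t$ of it.

Let $s(u)$ be below a small constant. The first observation gives $v\in S$ with $\|u-v\|\le r$ and $s(v)\le r$, where $r=C_1s(u)$. Take $v'$ from the second observation. The points of $S_{r/2}$ nearest to $v$ and to $v'$ are distinct and at most $(T+1)r$ apart. So one of them, say $p$, has $r/2<b(p)\le(T+1)r$. Thus $u$ lies in one of the sets
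$$\{u:\ \|u-p\|\le C_2b(p),\ s(u)\ge b(p)/C_2\},\qquad p\in S,\ b(p)<\infty.$$
Each has $\mu$-measure at most $V_nC_2^{2n}$. Hence $I_\varepsilon\le V_nC_2^{2n}\,\#S+O(1)$, and $I_\varepsilon\to\infty$. ∎

We turn to the upper bound. The algorithm uses the dyadic subdivision that is standard in Lipschitz optimization [6], [15]. Its additional step is to learn the residual metric on a cube and sample an optimal cover in that metric.

**Theorem 3.** For each of the two problems and each $\eta>0$, there is a deterministic algorithm that is given only $\mathcal U,L,\varepsilon,\eta$ and is correct for all systems. It takes $O(I_\varepsilon)$ samples on every $H$, and at most $\Lambda_\varepsilon+(\eta+o(1))I_\varepsilon$ samples in the regular case.

*Proof.* We choose $\delta\in(0,1/4)$ small and then $K$ large, depending only on $\mathcal U,L,\eta$. Put $L_\delta=L+\delta$. Constants $C$ depend on $\mathcal U$, on $L$ and, in the gain problem, on an upper bound for $\gamma$. That bound is $L$ in the regular case. Constants $C_\delta$ depend only on $n,L,\delta$.

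*The algorithm.* Tile $F$ by closed unit cubes, and call those meeting $\mathcal U$ active. In a round where the active cubes have side $\ell$, do the following.

1. Sample an *anchor* $p_Q\in Q\cap\mathcal U$ in every active cube $Q$. In the gain problem, let $\hat\gamma$ be the largest ratio $\|H(p)\|/\|p\|$ over all anchors so far, and put $\sigma_Q=(\hat\gamma+\varepsilon)\|p_Q\|-\|H(p_Q)\|$. In the approximation problem, put $\hat\gamma=0$ and $\sigma_Q=\varepsilon\|p_Q\|$. Let $\hat\kappa=(1-\min\{\hat\gamma,L\}^2/L_\delta^2)^{1/2}$.
2. Retire $Q$ if $4(L+\hat\gamma+\varepsilon)\sqrt n\,\ell\le\sigma_Q$.
3. Otherwise, let $Q^+$ be the concentric cube of side $(1+\delta)\ell$. If $Q^+\subset\mathcal U$ and $K\sigma_Q/4\le\ell\le K\sigma_Q$, run the *trial* below, and retire $Q$ if it succeeds.
4. Split each remaining cube into $2^n$ equal cubes, and make those meeting $\mathcal U$ active.

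A trial first samples a $\delta\sigma_Q/(4L)$-net of $\partial Q$ that contains the vertices and has at most $C_\delta K^{n-1}$ points. Among affine $L$-Lipschitz maps into the span of these outputs, it picks a map $a_Q$ minimizing the largest error on the net. Restricting to the span loses nothing, by orthogonal projection. Let $A$ be the linear part of $a_Q$, and put
$$g=L_\delta^2\,\mathrm{Id}-A^*A,\qquad r_Q=(1-2\delta)\sigma_Q/\hat\kappa.$$
The trial then samples the centers, taken in $Q^+$, of a smallest cover of $Q^+$ by $g$-balls of radius $r_Q$. It succeeds if every $G$ consistent with the samples so far satisfies, in the gain problem,
$$\|G(x)\|\le(\hat\gamma+\varepsilon)\|x\|-\delta\sigma_Q\quad\text{on }Q\cap\mathcal U,\tag{6}$$
or, in the approximation problem,
$$\|G(x)-a_Q(x)\|\le\varepsilon\|x\|-\delta\sigma_Q\ \text{ on }Q,\qquad\|G(x)-a_Q(x)\|\le\delta\sigma_Q\ \text{ on }\partial Q.\tag{7}$$

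*Correctness.* Since $m\varepsilon\le\sigma_Q\le s(p_Q)$ and $\hat\gamma\le\gamma$, step 2 eventually retires all cubes. In the gain problem, a cube retired in step 2 also satisfies (6), by the triangle inequality. So the final $\hat\gamma$ satisfies $\hat\gamma\le\|G\|\le\hat\gamma+\varepsilon$ for all consistent $G$, and we output $\hat\gamma+\varepsilon$.

In the approximation problem, use (F1) to interpolate all the data by an $L$-Lipschitz map $G_0$ from $F$ into a finite-dimensional subspace. On each cube retired by a trial, use (7) and (F3) to replace $G_0$ by an $L$-Lipschitz map that has the same boundary values and is within $\delta\sigma_Q$ of $a_Q$. The resulting map $H_1$ is $L$-Lipschitz, as one sees by cutting segments at the faces of the cubes.

Let $G$ be consistent. On the modified cubes, (7) gives $\|G(x)-H_1(x)\|\le\varepsilon\|x\|$. On a cube retired in step 2, $G$ and $H_1$ agree at $p_Q$, so they differ by at most $2L\sqrt n\,\ell\le\sigma_Q/2\le\varepsilon\|x\|$. We output $H_1$.

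*The number of cubes.* In the gain problem, a point of $M$ lies in an active cube or in a retired one. By the Lipschitz bound in the first case and (6) in the second, $\gamma-\hat\gamma\le C\ell+\varepsilon$ after step 1. In both problems, a cube that is split has $m\varepsilon\le\sigma_Q\le C\ell$, and hence $s(p_Q)\le C\ell$. So every visited cube, apart from the $O(1)$ initial ones, satisfies
$$s\le C\ell\quad\text{on }\mathcal U\cap B(p_Q,\ell).\tag{8}$$
The balls $B(p_Q,\ell)$ of one round have bounded overlap. Summing a geometric series over $\ell$ gives, for measurable $X\subseteq\mathcal U$ and $t>0$,
$$\sum_Q\ell_Q^{-n}\,\mathrm{vol}\{u\in X\cap B(p_Q,\ell_Q):s(u)\le t\ell_Q\}\le Ct^n\mu(X),\tag{9}$$
where $\ell_Q$ is the side of $Q$. By (1), (8) and (9), only $O(I_\varepsilon)$ cubes are visited. Each costs $O(1)$ samples, which proves the first bound.

From now on we are in the regular case. Call a visited cube *good* if it has a *witness*, meaning a point $u\in E_\varepsilon$ with $\mathrm{dist}(u,Q)\le\ell\le\sqrt{R_\varepsilon}\,s(u)$. For small $\varepsilon$, the ball $B_u$ then contains both $Q^+$ and $B(p_Q,\ell)$.

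If $Q$ is not good, every point of $\mathcal U\cap B(p_Q,\ell)$ lies outside $E_\varepsilon$ or has $s<\ell/\sqrt{R_\varepsilon}$. Apply (9) once with $X=\mathcal U\setminus E_\varepsilon$ and $t=C$, and once with $X=\mathcal U$ and $t=R_\varepsilon^{-1/2}$. It follows that these cubes cost $o(I_\varepsilon)$ samples in total.

*Accuracy of $\hat\gamma$.* Let $Q$ be good, with witness $u$ and $\sigma=s(u)$. We claim that
$$\ell\le2K\sigma\quad\Longrightarrow\quad\sigma_Q=\sigma+o(\sigma),\ \text{ and }\ \hat\gamma=\gamma+o(\sigma)\text{ in the gain problem}.\tag{10}$$
Only the gain problem needs an argument. Take $u^*\in M$ with $\nabla\Delta(u^*)=0$. If $u^*$ lies in a retired cube $P$, then (6) gives $\delta\sigma_P\le\varepsilon\|u^*\|$. The retirement rules then show that $P$ has side $O(\varepsilon)$. Otherwise $u^*$ lies in an active cube. In either case, some anchor $p$ is within $O(\ell+\varepsilon)=O(\sigma)$ of $u^*$. Thus $\gamma-\hat\gamma\le\Delta(p)/m=o(\sigma)$, and (10) follows.

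*Trials on good cubes succeed.* For such a cube, $\ell\le K\sigma_Q\le Ks(p_Q)\le2K\sigma$, so (10) applies. The tangent map at $u$ fits the boundary net within $o(\sigma)$, and hence so does $a_Q$. Comparing the two affine maps at the vertices gives
$$a_Q=H+o(\sigma)\ \text{ on }Q^+,\qquad A=DH(u)+o(1).\tag{11}$$
Let $G$ be consistent, let $w\in Q$, and put $z=G(w)-a_Q(w)$. Some sample in $Q^+$ is within $C_\delta\sigma$ of $w$, so $\|z\|\le C_\delta\sigma$. The point $x=w-g^{-1}A^*z$ is then within $C_\delta\sigma$ of $w$. For $K$ large it lies in $Q^+$, so some sample $v\in Q^+$ has $\|v-x\|_g\le r_Q$.

By consistency and (11), $\|G(w)-a_Q(v)\|\le L\|w-v\|+o(\sigma)$. Identity (2), with $L_\delta$ in place of $L$, now yields
$$\rho(z)\le r_Q+o(\sigma).$$

In the approximation problem, this gives $\|z\|\le(1-2\delta+o(1))\sigma$. For $w\in\partial Q$, the boundary net gives $\|z\|\le\delta\sigma_Q/2+o(\sigma)$. So (7) holds. The same estimate gives (6) when $H=0$.

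In the gain problem with $H\ne0$, Propositions 1 and 2 give
$$\langle e_u,z\rangle\le(\hat\kappa+o(1))\rho(z)\le(1-2\delta+o(1))\sigma.$$
By (5) and (10),
$$\|G(w)\|\le\|H(w)\|+(1-2\delta+o(1))\sigma=(\hat\gamma+\varepsilon)\|w\|-(2\delta+o(1))\sigma,$$
so (6) holds.

*Cost of the good cubes.* Every good cube has $\ell\ge K\sigma/4$. Otherwise it has a proper ancestor with side between $0.3K\sigma$ and $0.6K\sigma$. That ancestor has the same witness, so by (10) and the preceding step it would have been retired. Hence $s\le5\ell/K$ on $B(p_Q,\ell)$. By (1) and (9), the good cubes have at most $CK^{-n}I_\varepsilon\le\eta I_\varepsilon/2$ anchors.

By (F4), for large $K$ a trial on a good cube costs at most
$$\left[\frac{C_\delta}{K}+\frac{(1+\delta)^{n+1}}{(1-2\delta)^n}\,c_n\hat\kappa^n\sqrt{\det g}\right]\Big(\frac{\ell}{\sigma_Q}\Big)^n,$$
and $(\ell/\sigma_Q)^n=(1+o(1))\mu(Q)$. By (10) and (11), for small $\delta$, large $K$ and then small $\varepsilon$, this is at most
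$$\big(c_n\kappa^nJ_H(u)+\eta/2\big)\,\mu(Q).$$
The choice of $\delta$ and $K$ does not depend on $H$, by uniform continuity in $\gamma\in[0,L]$ and in the singular values of $DH(u)$, which lie in $[0,L]$.

Every point of $Q\cap E_\varepsilon$ is also a witness for this cube. Averaging over $Q$, we bound the cost of the trial by
$$\int_Q\big(c_n\kappa^nJ_H+\eta/2\big)\,d\mu+c_nL^n\mu(Q\setminus E_\varepsilon).$$
These cubes are all retired, so their interiors are disjoint. Their trials therefore cost at most $\Lambda_\varepsilon+(\eta/2+o(1))I_\varepsilon$ in total. Adding the anchors and the cubes that are not good completes the proof. ∎

Since $\eta$ is arbitrary, Remark 1 and Theorems 1–3 give the following.

**Corollary 1.** In the regular case, the least size of a certificate is $\Lambda_\varepsilon+o(I_\varepsilon)$. For every system, $\mathcal N_{\mathcal L_2}(H,\varepsilon)=O(I_\varepsilon)$, and this order is exact under the assumptions of Theorem 2.

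## V. Estimating the Slack Integral

It remains to evaluate $\Lambda_\varepsilon$. This gives our main result, which assumes nothing about the system beyond the Lipschitz bound.

**Theorem 4.** For every $L$-Lipschitz $H:\mathcal U\to\mathcal L_2$,
$$\lim_{\varepsilon\to0}\varepsilon^n\mathcal N_{\rm op}(H,\varepsilon)=c_n\mathcal V_H(\mathcal U),$$
$$\lim_{\varepsilon\to0}\varepsilon^n\mathcal N_{\mathcal L_2}(H,\varepsilon)=c_n\Big(1-\frac{\|H\|^2}{L^2}\Big)_+^{n/2}\mathcal V_H(M).$$
Suppose also that $\mathcal V_H(\mathcal U)>0$, as holds whenever $H$ has Lipschitz constant below $L$. Then $\mathcal N_{\mathcal L_2}(H,\varepsilon)/\mathcal N_{\rm op}(H,\varepsilon)$ has a limit in $[0,1]$. The limit is positive if and only if $\mathcal V_H(M)>0$, and it equals $1$ if and only if $H=0$.

*Proof.* In the approximation problem, $\varepsilon^n\Lambda_\varepsilon=c_n\mathcal V_H(\mathcal U)$ and $\varepsilon^nI_\varepsilon$ is constant. In the gain problem, (4) gives
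$$\varepsilon^n\Lambda_\varepsilon\to c_n\kappa^n\mathcal V_H(M),\qquad\varepsilon^nI_\varepsilon\to\int_M\|u\|^{-n}du.$$
If $\mathrm{vol}(M)>0$, we are in the regular case. If not, then $I_\varepsilon=o(\varepsilon^{-n})$. Corollary 1 gives the stated limits in all cases.

The ratio therefore tends to $\kappa^n\mathcal V_H(M)/\mathcal V_H(\mathcal U)$. This equals $1$ for $H=0$, while $\kappa<1$ for every other system. Finally, if $H\ne0$ and $\mathcal V_H(M)>0$, then some $u\in M$ has $J_H(u)>0$ and $\nabla\Delta(u)=0$. By (3), $\gamma\le\|DH(u)\|<L$, so $\kappa>0$. ∎

For a system with Lipschitz constant below $L$, the two tasks thus have the same order only if the gain is attained on a set of positive volume. Even then the constants can be far apart. If $H$ is $\gamma<L$ times a linear isometry, every input attains the gain, and yet the ratio tends to $(1-\gamma^2/L^2)^{n/2}$.

When $M$ has volume zero, Corollary 1 gives finer information. We use the integral
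$$\int_{\mathbb R^d}\Big(\varepsilon+\tfrac12\langle x,Px\rangle\Big)^{-n}dx=\frac{(2\pi)^{d/2}\,\Gamma(n-d/2)}{\Gamma(n)\sqrt{\det P}}\;\varepsilon^{d/2-n},\tag{12}$$
valid for $P$ positive definite and $d<2n$. Below, $\kappa=(1-\gamma^2/L^2)^{1/2}$.

**Corollary 2.**

i) Let $H$ be $C^2$ near $\mathcal U$, and let $M$ be a single interior point $u^*$ with $\|DH(u^*)\|<L$. Suppose $\|H(u)\|/\|u\|$ has negative definite Hessian $-P$ at $u^*$. Then
$$\mathcal N_{\mathcal L_2}(H,\varepsilon)\sim c_n\kappa^n\,\frac{J_H(u^*)}{\|u^*\|^n}\,\frac{(2\pi)^{n/2}\,\Gamma(n/2)}{\Gamma(n)\sqrt{\det P}}\;\varepsilon^{-n/2}.$$
In particular, $\mathcal N_{\mathcal L_2}(H,\varepsilon)$ has the order of $\sqrt{\mathcal N_{\rm op}(H,\varepsilon)}$.

ii) Let $n\ge2$ and $\mathcal U=\{u\in F:\alpha\le\|u\|\le\beta\}$. Let $H$ be linear, with singular values $L>\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, and put $J=\prod_j(L^2-\lambda_j^2)^{1/2}$. Then
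$$\mathcal N_{\rm op}(H,\varepsilon)\sim n\theta_nJ\log(\beta/\alpha)\;\varepsilon^{-n},$$
$$\mathcal N_{\mathcal L_2}(H,\varepsilon)\sim\frac{2c_n\kappa^nJ\log(\beta/\alpha)\,(2\pi\lambda_1)^{(n-1)/2}\,\Gamma(\frac{n+1}2)}{\Gamma(n)\prod_{j\ge2}(\lambda_1^2-\lambda_j^2)^{1/2}}\;\varepsilon^{-(n+1)/2}.$$

*Proof.* Both systems have flat peaks, and $s(u)=\|u\|\,(\varepsilon+\gamma-\|H(u)\|/\|u\|)$. Inputs outside a fixed neighborhood of $M$ contribute $O(1)$ to $I_\varepsilon$ and $\Lambda_\varepsilon$.

For i), substitute $u=u^*+\sqrt\varepsilon\,x$, and use dominated convergence and (12) with $d=n$. By (3), $\kappa>0$, so $\Lambda_\varepsilon$ and $I_\varepsilon$ have the same order. Also $J_H>0$ near $u^*$, so $\mathcal V_H(\mathcal U)>0$.

For ii), the radial integral is $\log(\beta/\alpha)$, and the unit sphere has area $nV_n$. On that sphere, $\|Hu\|$ has two maxima, each with Hessian $-\mathrm{diag}\big((\lambda_1^2-\lambda_j^2)/\lambda_1\big)_{j\ge2}$. Apply the same argument with $d=n-1$. ∎

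Our last result identifies the volume for a plant that is linear and time-invariant, although the experimenter does not know this. Take signals on the whole real line. Let $F$ be spanned by $n$ consecutive Nyquist translates of the sinc function of bandwidth $\Omega$, corresponding to a duration $T_n=n\pi/\Omega$.

**Corollary 3.** Let $H$ be linear and time-invariant, with frequency response $h$ satisfying $\sup_{|\omega|\le\Omega}|h(\omega)|<L$. For any input sets $\mathcal U\subset F$ as in Section II,
$$\lim_{n\to\infty}\frac1{T_n}\log\,\lim_{\varepsilon\to0}\frac{\mathcal N_{\rm op}(H,\varepsilon)}{\mathcal N_{\rm op}(0,\varepsilon)}=\frac1{4\pi}\int_{-\Omega}^{\Omega}\log\Big(1-\frac{|h(\omega)|^2}{L^2}\Big)d\omega .$$

*Proof.* By Theorem 4, the inner limit is $\det(\mathrm{Id}-A^*A/L^2)^{1/2}$, where $A=H|_F$. In the orthonormal sinc basis, this matrix is Toeplitz with symbol $1-|h|^2/L^2$ on $[-\Omega,\Omega]$. By Szegő's theorem [16], $\frac1n\log\det$ tends to the mean of the logarithm of the symbol. ∎

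The right side is $-1/(2L^2)$ times the entropy of minimum-entropy $\mathcal H_\infty$ control [17], taken at level $L$ over the input band. That entropy therefore gives the exponential rate at which the plant is cheaper to approximate, with a guarantee, than the zero system.

## VI. Conclusions and Outlook

We computed, for each Lipschitz system, the coefficient of $\varepsilon^{-n}$ in the number of samples needed to approximate it and to bound its gain. The first is proportional to the residual volume of the whole input set, and the second to the residual volume of the set where the gain is attained. Among systems of positive volume, the worst-case equivalence of [1] holds for a given system exactly when the second volume is also positive. For the others, adaptive sampling bounds the gain with a vanishing fraction of the data that a model requires.

Two cases are not settled here. When $\mathcal V_H(\mathcal U)=0$, we show that approximation takes $o(\varepsilon^{-n})$ samples, but we do not determine the order. When the peak is not flat, we determine the order for the gain under the margin of Theorem 2, but not the constant. It would also be of interest to treat passivity indices in the same way, and to replace the tests (6) and (7) by efficient computations.

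## References

[1] M. Sharf, "On the sample complexity of data-driven inference of the $\mathcal L_2$-gain," arXiv:2003.00238, 2020.

[2] J. M. Montenbruck and F. Allgöwer, "Some problems arising in controller design from big data via input-output methods," *Proc. IEEE CDC*, 2016.

[3] E. LoCicero, A. Penne, and L. Bridgeman, "Issues with input-space representation in nonlinear data-based dissipativity estimation," arXiv:2411.13404, 2024.

[4] S. Tu, R. Boczar, and B. Recht, "Minimax lower bounds for $\mathcal H_\infty$-norm estimation," arXiv:1809.10855, 2018.

[5] P. Hansen, B. Jaumard, and S.-H. Lu, "On the number of iterations of Piyavskii's global optimization algorithm," *Math. Oper. Res.*, vol. 16, 1991.

[6] F. Bachoc, T. Cesari, and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," arXiv:2102.01977, 2021.

[7] R. Zhao, "The instance-dependent price of certified Lipschitz optimization," arXiv:2612.00986, 2026.

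[8] I. Baran and E. D. Demaine, "Optimal adaptive algorithms for finding the nearest and farthest point on a parametric black-box curve," arXiv:cs/0307005, 2003.

[9] J. M. Hokanson and P. G. Constantine, "A Lipschitz matrix for parameter reduction in computational science," arXiv:1906.00105, 2019.

[10] P. M. Gruber, "Asymptotic estimates for best and stepwise approximation of convex bodies I," *Forum Math.*, vol. 5, 1993.

[11] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, AMS, 2000.

[12] K. J. Ciosmak, "Continuity of extensions of Lipschitz maps," *Israel J. Math.*, 2021.

[13] A. N. Kolmogorov and V. M. Tikhomirov, "$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[14] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, 1962.

[15] R. Munos, "Optimistic optimization of a deterministic function without the knowledge of its smoothness," *Proc. NIPS*, 2011.

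[16] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*, University of California Press, 1958.

[17] D. Mustafa and K. Glover, *Minimum Entropy $\mathcal H_\infty$ Control*, Springer, 1990.
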